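\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\crit}{\mathrm{crit}}

\title{Pattern-Adaptive Thresholding for Sparse Covariance Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each row of a covariance matrix has $k$ significant entries, the adaptive thresholding estimator of Cai and Liu (2011) has spectral norm error of order $k\sqrt{\log p/n}$. We add a correction that restores the discarded entries on a pattern selected from the data. The corrected estimator keeps their guarantee under their conditions. For Gaussian data, and for linear transforms of independent sub-Gaussian variables, it satisfies an oracle inequality in which $k$ is replaced by $\sqrt{kd}$, where $d$ is the sign rank of the pattern. Always $d\le 2k+1$, and $d$ is bounded for bands, blocks and spatial neighborhoods, whose ordering or locations need not be known. On such parts of an $\ell_q$ ball, the exponent of $\log p/n$ improves from $(1-q)/2$ to $(1-q)/(2-q)$. We prove matching minimax lower bounds and show that no choice of the threshold constant gives the new rate. We also show that, under any entrywise envelope, not knowing the labels of the variables costs at most a factor $\sqrt{\log p}$. The correction requires a combinatorial search.
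\end{abstract}

\noindent{\bf Keywords:} Adaptive thresholding, masked covariance matrix, minimax rate, oracle inequality, sign rank, spectral norm.

\section{Introduction}

Suppose that $\mathbf X_1,\dots,\mathbf X_n$ are independent copies of a random vector $\mathbf X\in\RR^p$ with mean $\mu$, covariance matrix $\Sigma=(\sigma_{ij})\succ0$ and correlations $r_{ij}$. The goal is to estimate $\Sigma$ in the spectral norm $\|\cdot\|$ when $p$ may far exceed $n$. Throughout, $\lambda=\sqrt{\log p/n}$.

For sparse $\Sigma$, Bickel and Levina (2008) and El Karoui (2008) thresholded the sample covariance matrix. Cai and Liu (2011) gave each entry its own data-driven threshold. Their main theorem bounds the error by $Cs_0\lambda^{1-q}$ on
\[
\mathcal U_q^\star(s_0)=\Big\{\Sigma\succ0:\ \max_i\sum_j(\sigma_{ii}\sigma_{jj})^{1/2}|r_{ij}|^q\le s_0\Big\},\qquad 0\le q<1,
\]
where $0^0=0$. Later work extended bounds of this form to heavy tails (Avella-Medina et al., 2018; Goes, Lerman and Nadler, 2020), to covariance operators (Al-Ghattas and Sanz-Alonso, 2024) and to time series (Zhang and Gao, 2026). All these bounds are linear in the sparsity. With $k$ nonzero entries per row and a bounded spectrum, they read $k\lambda$. Cai and Zhou (2012) proved that this is the worst-case rate.

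Much more is possible when the positions of the entries are known. Keeping the sample covariances on a fixed pattern gives the leading term $\sqrt k\,\lambda$ (Chen, Gittens and Tropp, 2012, sharpening Levina and Vershynin, 2012). The square root also underlies the results for ordered variables of Cai, Zhang and Zhou (2010) and Cai and Yuan (2012). For unknown positions, it is available for sparse spiked matrices, whose off-diagonal entries lie in one small block (Cai, Ma and Wu, 2015). Wagaman and Levina (2009) proposed estimating an ordering and then banding. We know of no general result that explains when the positions can be dispensed with.

We show that the cost of unknown positions is governed by the amount of information per variable needed to describe the pattern. A convenient measure is its sign rank $d$, defined in Section 2. For bounded spectrum, our estimator has error of order
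\begin{equation}\label{intro}
\sqrt{\frac{k\,d\log p}{n}},
\end{equation}
without knowing $k$, $d$ or the pattern. Every pattern has $d\le2k+1$, which returns the rate $k\lambda$. A band in an unknown ordering has $d\le3$, so the sample size needed for a given accuracy falls from $k^2\log p$ to $k\log p$.

Theorem \ref{main} is the general statement. Its first part contains the conclusion of Theorem 1 of Cai and Liu (2011), under the same conditions and with the same order of failure probability. Its second part is an oracle inequality that allows unequal variances and approximate sparsity. That part needs a further assumption on the distribution, which Gaussian vectors satisfy. The main technical step is Lemma \ref{uniform}, which bounds the masked sampling error for all patterns simultaneously, with no additional logarithmic factor.

Section 2 defines the estimator. Section 3 gives the oracle inequality, the lower bounds and a comparison with adaptive thresholding. Section 4 discusses limitations, and Section 5 contains the proofs.

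\section{Pattern-adaptive thresholding}

A \emph{pattern} is a symmetric matrix $W\in\{0,1\}^{p\times p}$. We write $W^c=(1-W_{ij})$ for its complement, $\circ$ for the entrywise product, $|A|=(|A_{ij}|)$ and $\langle A,A'\rangle=\sum_{ij} A_{ij}A'_{ij}$. We assume $p\ge11$. The size of a pattern is measured by
\[
\kappa(W)=\max_i\sum_jW_{ij}\sigma_{jj}.
\]
For unit variances this is $\deg W$, the largest number of ones in a row.

The \emph{sign rank} $d(W)$ is the least rank of a real matrix that is positive where $W$ is one and negative where $W$ is zero. Two examples will be used.
\begin{itemize}
\item Let $W_{ij}=I\{|z_i-z_j|_2\le h\}$ for points $z_i\in\RR^D$. Then $d(W)\le D+2$, as is seen from the matrix $(h'^2-|z_i-z_j|_2^2)$ with $h'$ slightly above $h$. In particular, bands and block diagonal patterns have $d(W)\le3$ in any ordering.
\item If the ones in each row form at most $k$ intervals, each row is the sign sequence of a polynomial of degree at most $2k$. The sign rank is then at most $2k+1$ (Alon, Frankl and R\"odl, 1985). In particular $d(W)\le2\deg W+1$.
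\end{itemize}

Let $\cW$ be the set of all patterns. The oracle inequality uses only one property of $d$: for all $d\ge1$ and nonempty $I\subset\{1,\dots,p\}$,
\begin{equation}\label{count}
\#\{W_{I\times I}:W\in\cW,\ d(W)\le d\}\le p^{5d|I|}.
\end{equation}
To verify it, recall that $m$ quadratic polynomials in $l\le m$ variables have at most $(8em/l)^l$ strict sign patterns (Warren, 1968). If $|I|\ge2d$, take $m=|I|^2$ and $l=2d|I|$. Otherwise use the trivial bound $2^{|I|^2}$. Any other collection $\cW$ containing $0$, with positive integers $d(W)$ satisfying (\ref{count}), may be used instead.

The estimator has constants $\delta\ge2$ and $\alpha\ge1$, and a tail parameter $b\ge1$.

\medskip\noindent{\bf Step 1 (entrywise thresholding).}
From the first $n_1=\lceil n/2\rceil$ observations, compute the sample covariance matrix $S=(\hat\sigma_{ij})$, with divisor $n_1-1$, and
\[
\hat\theta_{ij}=\frac1{n_1}\sum_{k\le n_1}\big[(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij}\big]^2 .
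\]
Soft threshold $\hat\sigma_{ij}$ at $\delta(\hat\theta_{ij}\log p/n_1)^{1/2}$. The resulting matrix $T$ is the estimator of Cai and Liu (2011). Let $R=S-T$ be the discarded part.

\medskip\noindent{\bf Step 2 (selection of a pattern).}
Define $\hat\kappa(W)$ by using $\hat\sigma_{jj}$ in $\kappa(W)$, and let $\hat x(W)=\hat\kappa(W)d(W)\lambda^2$. For a trial value $L$ of $\|\Sigma\|$, set
\begin{align*}
\psi_L(W)&=\alpha\big\{\sqrt{L\hat x(W)}+b\,\hat x(W)\big\},\\
\crit_L(W)&=\psi_L(W)+\max_{W'\in\cW}\big\{\|W'\circ W^c\circ R\|-\psi_L(W')\big\}.
\end{align*}
The criterion is of the type introduced by Goldenshluger and Lepski (2011). It is small when $W$ is simple and no pattern finds significant signal outside $W$. Let $\hat W_L$ minimize it over $\cW$, and put $\tilde\Sigma_L=T+\hat W_L\circ R$.

Let $\hat L$ be the smallest point of the grid $\{2^j\max_i\hat\sigma_{ii}:j\ge0\}$ such that
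\begin{equation}\label{stop}
\|\tilde\Sigma_L\|+\psi_L(\hat W_L)\le L/4
\end{equation}
at all grid points $L\ge\hat L$. It exists because the left side is at most $\|T\|+2\|\,|R|\,\|$. Put
\[
\hat W=\hat W_{\hat L},\qquad \Delta=\hat W\circ R,\qquad\tilde\Sigma=T+\Delta .
\]
(If $S=0$, take $\hat W=0$.)

\medskip\noindent{\bf Step 3 (validation).}
This step protects against a spurious correction when only the marginal tails are controlled. Take a unit vector $u$ with $|u^T\Delta u|=\|\Delta\|$, and let $A=\hat W\circ uu^T$. Split the unused observations into disjoint pairs, and let $Z_k$ be the difference of the $k$th pair divided by $\sqrt2$. Clip the numbers $Z_k^TAZ_k$ at $\pm b\hat\kappa(\hat W)$. Let $\bar t$ and $\hat\theta$ be the sample mean and variance of the clipped values, and put
\[
\rho=\alpha\big\{\lambda\hat\theta^{1/2}+b\hat\kappa(\hat W)\lambda^2\big\}.
\]
The final estimator is
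\[
\hat\Sigma=T+\Delta\cdot I\big\{|\bar t-\langle A,T\rangle|\ge\rho+\|\Delta\|/2\big\}.
\]

\section{Theoretical properties of pattern-adaptive thresholding}

Let $X_i^\circ=(X_i-\mu_i)/\sigma_{ii}^{1/2}$. Positive constants $c$ and $C$ may change from line to line. They may depend on $q$, $\delta$, $\alpha$ and the constants in the stated conditions, but not on $n$, $p$ or $\Sigma$.

\subsection{Rate of convergence}

The first two conditions are those of Cai and Liu (2011). Both include the requirement $\min_{ij}\Var(X_i^\circ X_j^\circ)\ge\tau_0>0$.

\medskip
{\bf (C1).} $\log p=o(n^{1/3})$, and $\max_i\E\exp\{\eta (X_i^\circ)^2\}\le K_1$ for some $\eta>0$.

{\bf (C2).} $p\le c_1n^\gamma$ and $\max_i\E|X_i^\circ|^{4\gamma+4+\epsilon}\le K_1$ for some $\gamma,\epsilon>0$.

{\bf (L).} $\mathbf X=\mu+\Gamma\zeta$ for a matrix $\Gamma$, where the coordinates of $\zeta$ are independent, have mean zero and variance one, and satisfy $\E\exp(\zeta_l^2/K^2)\le2$.
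\medskip

Let $\varepsilon_n=(\log p)^{-1/2}p^{2-\delta}$ under (C1), and add $n^{-\epsilon/8}$ to this under (C2). The entrywise error of thresholding is described by the matrix $B$ with
\[
B_{ij}=\min\{|\sigma_{ij}|,\ \lambda(\sigma_{ii}\sigma_{jj})^{1/2}\}.
\]

\begin{theorem}\label{main}
Assume (C1) and take $b=\log^2n$, or assume (C2) and take $b=n^{1/(2\gamma+2)}$. Let $\delta\ge2$ and let $n$ be large.

{\rm(i).} If $\alpha\ge\alpha_0(\delta)$, then $\|\hat\Sigma-\Sigma\|\le C\|B\|$ with probability $1-O(\varepsilon_n)$. In particular,
\[
\inf_{\Sigma\in\mathcal U_q^\star(s_0)}\pr\Big(\|\hat\Sigma-\Sigma\|\le Cs_0\Big(\frac{\log p}n\Big)^{(1-q)/2}\Big)\ge1-O(\varepsilon_n).
\]

{\rm(ii).} If (L) also holds and $\alpha\ge\alpha_0(\delta,K)$, then with probability $1-O(\varepsilon_n)$, uniformly in $\Sigma$,
\begin{equation}\label{oracle}
\|\hat\Sigma-\Sigma\|\le C\min_{W\in\cW}\Big\{\|W^c\circ B\|+\sqrt{\frac{\|\Sigma\|\kappa(W)d(W)\log p}{n}}+b\,\frac{\kappa(W)d(W)\log p}{n}\Big\}.
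\end{equation}
The estimator $\tilde\Sigma$ of Step 2 satisfies (\ref{oracle}) for any choice of $b\ge1$, including $b=1$.
\end{theorem}

The bound of Cai and Liu corresponds to the single choice $W=0$ in (\ref{oracle}). A pattern covering the support gives (\ref{intro}). The last term is dominated by the middle one whenever the middle one is at most $\|\Sigma\|/b$.

\subsection{Optimality}

In the rest of Section 3 the data are Gaussian, $n,p\to\infty$, $\log p=o(n^{1/3})$, and $\alpha$ is as in Theorem \ref{main}(ii). For $0<M\le s$, let $\mathcal G_q(s,d,M)$ consist of the $\Sigma\succ0$ with $\|\Sigma\|\le M$ such that, for each $\tau\in(0,1]$, some pattern $W_\tau$ satisfies
\[
(W_\tau)_{ij}=1\ \text{ whenever }|r_{ij}|>\tau,\qquad\kappa(W_\tau)\le s\tau^{-q},\qquad d(W_\tau)\le d .
\]
The pattern only has to cover the large correlations, which may be placed arbitrarily inside it. The class $\mathcal G_q(s,p,s)$ contains all members of $\mathcal U_q^\star(s)$ with equal variances. The parameters $s,d,M$ may vary with $n$. Define
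\[
\phi_n=s\min\Big\{\Big(\frac{\log p}n\Big)^{\frac{1-q}2},\ \Big(\frac{Md\log p}{sn}\Big)^{\frac{1-q}{2-q}}\Big\}.
\]

\begin{theorem}\label{minimax}
Suppose that $\phi_n\le M$.

{\rm(i).} With $b=1$, we have $\|\tilde\Sigma-\Sigma\|\le C\phi_n$ with probability tending to one, uniformly over $\mathcal G_q(s,d,M)$. The same holds for $\hat\Sigma$ with $b=\log^2n$ if $b\phi_n\le M$.

{\rm(ii).} If $d\ge12$ and $p\ge n^\xi$ for a fixed $\xi>1$, then for large $n$
\[
\inf_{\check\Sigma}\sup_{\Sigma\in\mathcal G_q(s,d,M)}\pr\big(\|\check\Sigma-\Sigma\|\ge c\phi_n\big)\ge1/4,
\]
where the infimum is over all estimators.
\end{theorem}

The estimators do not use $q$, $s$, $d$ or $M$. When $\phi_n>M$, the zero matrix already has error below $\phi_n$.

\begin{remark}
Suppose the variances are bounded and $|r_{ij}|\le|\pi(i)-\pi(j)|^{-\nu-1}$ for $i\ne j$, where $\nu>0$ and the permutation $\pi$ are unknown. Then $q=1/(\nu+1)$, $d=3$, and $s$ and $M$ are constants. The thresholding rate $(\log p/n)^{\nu/(2\nu+2)}$ improves to $(\log p/n)^{\nu/(2\nu+1)}$. The latter exponent is the one that Cai, Zhang and Zhou (2010) showed to be optimal when $\pi$ is known.
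\end{remark}

Nothing in this remark is special to bands. Let $H$ be any symmetric nonnegative matrix with zero diagonal. Let $\mathcal E(H)$ be the set of $\Sigma\succ0$ with unit diagonal, $\|\Sigma\|\le2$ and $|\sigma_{ij}|\le H_{ij}$ for $i\neq j$. Let $\bar{\mathcal E}(H)$ be its closure under relabeling of the variables. With the minimum taken over all patterns, put
\[
\Psi_H(t)=\min_W\big\{\|W^c\circ H\|+t\sqrt{\deg W}\big\}.
\]

\begin{theorem}\label{envelope}
For every $H$ there is an estimator whose error is at most $C\min\{1,\Psi_H(\lambda)\}$ with probability tending to one, uniformly over $\bar{\mathcal E}(H)$. On the other hand,
\[
\inf_{\check\Sigma}\sup_{\Sigma\in\mathcal E(H)}\pr\big(\|\check\Sigma-\Sigma\|\ge c\min\{1,\Psi_H(n^{-1/2})\}\big)\ge1/4 .
\]
The constants do not depend on $H$.
\end{theorem}

Since $\Psi_H(\lambda)\le\sqrt{\log p}\,\Psi_H(n^{-1/2})$, this determines the minimax rate for every envelope, with or without labels, to within $\sqrt{\log p}$. For example, if the support is a graph of maximum degree $k$ that is known only up to isomorphism, the rate $\sqrt k\,\lambda$ is attainable whatever the graph.

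\subsection{Comparison with adaptive thresholding}

Let $T(\delta)$ be the estimator of Step 1 computed from all $n$ observations, now with any $\delta\ge0$. It cannot exploit a small sign rank, even if $\delta$ is chosen with knowledge of $\Sigma$.

\begin{theorem}\label{subopt}
If $p\ge n^4$, there is a $\Sigma\in\mathcal G_q(s,3,M)$ such that
\[
\pr\Big(\inf_{\delta\ge0}\|T(\delta)-\Sigma\|\ge c\min\{M,s\lambda^{1-q}\}\Big)\to1 .
\]
\end{theorem}

Take $q=0$, $M$ fixed and $\lambda^{-1}\le s=o(\lambda^{-2})$. Then adaptive thresholding is inconsistent on this class under every rule for choosing $\delta$, including cross validation, while $\tilde\Sigma$ with $b=1$ is consistent.

\section{Discussion}

The improvement is statistical rather than computational, since Step 2 searches over exponentially many patterns. An efficient method with the same guarantee is unlikely to exist. On a single unknown block of size $k$, such a method would detect a sparse principal component of strength $C\sqrt k\,\lambda$. In suitable regimes that task is hard under the planted clique conjecture (Berthet and Rigollet, 2013; Brennan and Bresler, 2019).

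Condition (L) is used to compare the sampling error with a Gaussian bilinear form, and to bound one variance in Step 3. We do not know whether (\ref{oracle}) holds for all sub-Gaussian vectors. Under (C1) or (C2) alone, we prove only that the correction preserves the original guarantee.

\section{Proofs}

We use two standard facts. First, $\|A\|\le\|A'\|$ if $|A|\le A'$ entrywise. Second, a symmetric nonnegative matrix $A$ with $Aw\le cw$ for a positive vector $w$ has $\|A\|\le c$ (the Schur test). Write $\sigma(I)=\sum_{i\in I}\sigma_{ii}$ and $x(W)=\kappa(W)d(W)\lambda^2$. In the lemmas and in the proof of Theorem \ref{main}, $M$ stands for $\|\Sigma\|$.

The first lemma is Lemma 2 of Cai and Liu (2011). Let $\theta_{ij}=\sigma_{ii}\sigma_{jj}\Var(X_i^\circ X_j^\circ)$.

\begin{lemma}\label{CL}
Assume (C1) or (C2), and fix $\delta\ge2$ and $c_0>0$. With probability $1-O(\varepsilon_n)$, the statistics computed from a sample of size $n$ satisfy, for all $i,j$,
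\[
|\hat\sigma_{ij}-\sigma_{ij}|\le\delta(\hat\theta_{ij}\log p/n)^{1/2},\qquad|\hat\theta_{ij}-\theta_{ij}|\le c_0\sigma_{ii}\sigma_{jj}.
\]
\end{lemma}

\begin{lemma}\label{compare}
Let $\zeta$ be as in (L), and let $g,g'$ be independent standard Gaussian vectors of the same dimension. For every seminorm $N$ on matrices and every $r\ge1$,
\[
\|N(\zeta\zeta^T-I)\|_{L_r}\le C_K\|N(gg'^T)\|_{L_r}.
\]
\end{lemma}

\begin{proof}
We use Lemma 4.6 of Ledoux and Talagrand (1991). It states that if $(\eta_l)$ and $(\eta'_l)$ are sequences of independent symmetric variables with $\pr(|\eta_l|>t)\le C\pr(|\eta'_l|>t)$ for all $t>0$, then $\|N(\sum\eta_lA_l)\|_{L_r}\le C\|N(\sum\eta'_lA_l)\|_{L_r}$. By symmetrization, $\eta_l$ may be merely centered at the cost of a factor 2.

By decoupling (Foucart and Rauhut, 2013, Theorem 8.11), the off-diagonal part of $\zeta\zeta^T$ contributes at most $4\|N(\zeta\zeta'^T)\|_{L_r}$, where $\zeta'$ is an independent copy of $\zeta$. Two conditional applications of the comparison replace $\zeta,\zeta'$ by constant multiples of $g,g'$.

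On the diagonal, $\zeta_l^2-1$ is centered and sub-exponential, while $\pr(|g_lg'_l|>t)\ge ce^{-2t}$. So it can be replaced by a constant multiple of $g_lg'_l$. Finally, the diagonal part of $gg'^T$ is the average of $(Dg)(Dg')^T$ over diagonal sign matrices $D$, and Jensen's inequality applies.
\end{proof}

The next lemma is the key estimate. Decoupling and conditioning were used for a fixed pattern by Levina and Vershynin (2012). We combine them with random sparsification in the manner of Maurey (see Pisier, 1981), and with a level set decomposition related to those used for random graphs (Friedman, Kahn and Szemer\'edi, 1989; Bilu and Linial, 2006).

\begin{lemma}\label{uniform}
Assume (L), (\ref{count}) and $\log p\le n$, with $n\ge6$. There is a constant $C_1=C_1(\delta,K)$ such that, with probability at least $1-p^{-\delta}$, for all $W,W'\in\cW$,
\begin{equation}\label{unif}
\|W\circ W'\circ(S-\Sigma)\|\le C_1\Big\{\sqrt{M(x(W)+x(W'))}+x(W)+x(W')\Big\}.
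\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal V_d$ be the set of nonzero products $V=W\circ W'$ with $d(W)+d(W')\le d$. By (\ref{count}), its members have at most $p^{10d|I|}$ restrictions to $I\times I$. Put $M_V=M+\kappa(V)\lambda^2$, and define the seminorm
\[
N(E)=\sup_{d}\max_{V\in\mathcal V_d}\frac{\|V\circ E\|}{\lambda\sqrt{M_V\kappa(V)d}} .
\]
Since $\kappa(V)\le\min\{\kappa(W),\kappa(W')\}$, we have $\kappa(V)(d(W)+d(W'))\lambda^2\le x(W)+x(W')$. By Markov's inequality, it therefore suffices to bound the $L_{\log p}$ norm of $N(S-\Sigma)$ by a constant.

Stack the independent components of all $n_1$ observations into one vector $\zeta$. Then $S-\Sigma$ is a linear function of $\zeta\zeta^T-I$. By rotation invariance, the same function of $gg'^T$ has the law of $G=Y^TY'/m$. Here $m=n_1-1\ge n/3$, and $Y,Y'$ are independent $m\times p$ matrices with independent $N(0,\Sigma)$ rows. By Lemma \ref{compare} and integration of the tail, it is enough to prove that
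\begin{equation}\label{tail}
\pr\big(N(G)>Cz^2\big)\le Cp^{-z^2}\qquad\text{for all }z\ge1 .
\end{equation}

\emph{(a) Submatrices of $Y$.} Let $Y_i$ be the $i$th column of $Y$, and $Y_I$ the submatrix with columns in $I$. Chevet's inequality gives
\[
\E\sup\Big\{|Yu|_2:\ |u|_2\le1,\ \sum_i\sigma_{ii}^{1/2}|u_i|\le t\Big\}\le\sqrt{mM}+t\sqrt{2\log(2p)}.
\]
The supremum is a $\sqrt M$-Lipschitz function of a standard Gaussian matrix. A unit vector supported on $I$ satisfies the constraint when $t^2\ge\sigma(I)$, and $\sigma(I)\le pM$. Apply Gaussian concentration for $t^2=M,2M,\dots,pM$, and also to each $|Y_i|_2$. With probability at least $1-2p^{-z^2}$, for all $I$ and $i$,
\begin{equation}\label{rip}
\|Y_I\|^2\le Cz^2m\{M+\sigma(I)\lambda^2\},\qquad|Y_i|_2^2\le Cz^2m\sigma_{ii}.
\end{equation}

\emph{(b) A union bound.} Let $\mathbb D$ be the set of multiples of $1/(4p)$ in $[-1,1]$, and let $\pi_i=\sigma_{ii}/M\le1$. Consider matrices $F=V\circ ff'^T$, where $V\in\mathcal V_d$ and $f_i,f'_i\in\pi_i^{-1}\mathbb D$. Let $h$ be the size of the union of the supports of $f$ and $f'$. For given $d$ and $h$, there are at most $p^h(8p+1)^{2h}p^{10dh}\le p^{15dh}$ such matrices.

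Given $Y$, the variable $\langle F,Y^TY'\rangle$ is centered Gaussian with variance $\|YF\Sigma^{1/2}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Hence all these matrices satisfy
\begin{equation}\label{self}
|\langle F,Y^TY'\rangle|\le6z\sqrt{dh\log p}\ \|YF\Sigma^{1/2}\|_F,
\end{equation}
except with probability at most $\sum_{d,h\ge1}2p^{(15-18z^2)dh}\le Cp^{-z^2}$. From now on fix $Y,Y'$ satisfying (\ref{rip}) and (\ref{self}), and fix $V\in\mathcal V_d$.

\emph{(c) Sparsification.} Let $u,v\in\mathbb D^p$ have supports $I,J$. We claim that
\begin{equation}\label{local}
|u^T(V\circ G)v|\le\Lambda\sqrt{\sigma(I)+\sigma(J)}\ \|V\circ uv^T\|_F,\qquad\Lambda=Cz^2\lambda\sqrt{dM_V}.
\end{equation}
Take $f_i=u_i\eta_i/\pi_i$ and $f'_i=v_i\eta'_i/\pi_i$, where all $\eta_i,\eta'_i$ are independent Bernoulli$(\pi_i)$ variables. Let $\E_\eta$ denote expectation over them. Then $\E_\eta F=V\circ uv^T$ and $\E_\eta h\le\{\sigma(I)+\sigma(J)\}/M$. Writing $D_v=\mathrm{diag}(v)$, we have
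\[
\E_\eta D_{f'}\Sigma D_{f'}\preceq D_v\{\Sigma+\mathrm{diag}(\sigma_{jj}/\pi_j)\}D_v\preceq2MD_v^2 .
\]
It follows that
\begin{align*}
\E_\eta\|YF\Sigma^{1/2}\|_F^2
&\le2M\sum_jv_j^2\,\E_\eta\Big|\sum_iV_{ij}f_iY_i\Big|_2^2\\
&\le2M\sum_jv_j^2\Big\{\Big|\sum_iV_{ij}u_iY_i\Big|_2^2+\sum_iV_{ij}u_i^2\frac{|Y_i|_2^2}{\pi_i}\Big\}\\
&\le Cz^2mMM_V\|V\circ uv^T\|_F^2 .
\end{align*}
The last step uses (\ref{rip}) and $\sigma(\{i:V_{ij}=1\})\le\kappa(V)$. Averaging (\ref{self}) and applying the Cauchy--Schwarz inequality proves (\ref{local}).

\emph{(d) Summation over levels.} Suppose now that also $|u|_2,|v|_2\le1$. For $l\in\mathbb Z$, let
\[
I_l=\{i:2^l\le u_i^2/\sigma_{ii}<2^{l+1}\},\qquad J_l=\{j:2^l\le v_j^2/\sigma_{jj}<2^{l+1}\}.
\]
Write $I_{\ge l}=\bigcup_{l'\ge l}I_{l'}$, and similarly for $J$. The rectangles $I_{\ge l}\times J_l$ and $I_l\times J_{\ge l+1}$ partition $I\times J$. With $t_l=\sigma(I_{\ge l})+\sigma(J_{\ge l})$, summing a geometric series gives
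\[
\sum_l2^lt_l\le2(|u|_2^2+|v|_2^2)\le4 .
\]
Let $e_l$ be the Frobenius norm of $V\circ uv^T$ on $I_{\ge l}\times J_l$. Then
\[
\sum_l2^{-l}e_l^2\le2\sum_iu_i^2\sum_jV_{ij}\sigma_{jj}\le2\kappa(V).
\]
Restrictions of $u$ and $v$ still lie in $\mathbb D^p$, so (\ref{local}) applies to each rectangle. The rectangles of the first kind contribute at most $\Lambda\sum_l\sqrt{t_l}\,e_l\le\Lambda\sqrt{8\kappa(V)}$. Since $V$ is symmetric, the same bound holds for the second kind.

Rounding toward zero moves any unit vector into $\mathbb D^p$, with error at most $1/4$ and without increasing its norm. So $\|V\circ G\|$ is at most twice the maximum of $|u^T(V\circ G)v|$ over the vectors just considered. Thus $\|V\circ G\|\le4\Lambda\sqrt{8\kappa(V)}$, which proves (\ref{tail}).
\end{proof}

The analysis of Step 2 is deterministic and applies to any symmetric matrix $T$. Put
\[
\beta(W)=\big\|W^c\circ|T-\Sigma|\big\|,\qquad\Omega_L=\min_{W\in\cW}\{\beta(W)+\psi_L(W)\}.
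\]

\begin{lemma}\label{select}
Suppose that (\ref{unif}) holds, that $\sigma_{ii}/2\le\hat\sigma_{ii}\le2\sigma_{ii}$ for all $i$, and that $\alpha\ge8C_1$. Then
\[
\|\tilde\Sigma-\Sigma\|+\psi_M(\hat W)\le C\Omega_M .
\]
\end{lemma}

\begin{proof}
Let $E=S-\Sigma$, and first fix $L\ge M$. The assumptions give
\begin{equation}\label{noise}
\|W\circ W'\circ E\|\le\{\psi_L(W)+\psi_L(W')\}/4,\qquad\|W\circ E\|\le\psi_L(W)/2 .
\end{equation}
Hence $\|W'\circ W^c\circ E\|\le\psi_L(W')+\psi_L(W)$. Since $R=E-(T-\Sigma)$, and since $W'=0$ is allowed in the criterion,
\[
\psi_L(W)\le\crit_L(W)\le2\psi_L(W)+\beta(W).
\]
The identity $\hat W_L-W=\hat W_L\circ W^c-W\circ\hat W_L^c$ yields
\[
\|(\hat W_L-W)\circ R\|\le\crit_L(W)+\crit_L(\hat W_L)\le2\,\crit_L(W).
\]
Also, $T+W\circ R-\Sigma=W\circ E+W^c\circ(T-\Sigma)$ has norm at most $\psi_L(W)+\beta(W)$. Combining these bounds,
\begin{equation}\label{fixedL}
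\|\tilde\Sigma_L-\Sigma\|+\psi_L(\hat W_L)\le7\Omega_L\qquad(L\ge M).
\end{equation}
A pattern attaining $\Omega_M$ has $\alpha\hat x(W)\le\Omega_M$. Using it in $\Omega_L$ gives
\begin{equation}\label{growth}
\Omega_L\le\min\big\{\sqrt{L/M}\,\Omega_M,\ \Omega_M+\sqrt{\alpha L\Omega_M}\big\}\qquad(L\ge M).
\end{equation}

Suppose $\hat L\ge M$. If $\hat L>2M$, then $L=\hat L/2$ is a grid point at which (\ref{stop}) fails, so $L/4<M+7\Omega_L$. By the second bound in (\ref{growth}), $\hat L\le C(M+\Omega_M)$. This is also true if $\hat L\le2M$. Now use the first bound in (\ref{growth}) if $\Omega_M\le M$, and the second otherwise. In both cases $\Omega_{\hat L}\le C\Omega_M$, and (\ref{fixedL}) gives the claim.

Suppose $\hat L<M$. There is a grid point $L\in[M,2M]$, and (\ref{stop}) gives $\|\tilde\Sigma_L\|\le M/2$. Thus $M/2\le7\Omega_L$, so $M\le C\Omega_M$. At $\hat L$, (\ref{stop}) gives $\|\tilde\Sigma\|\le M/4$ and $\alpha b\hat x(\hat W)\le M/4$. The quantity to be bounded is therefore at most $CM\le C\Omega_M$.
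\end{proof}

Both lower bounds use the following form of Assouad's argument.

\begin{lemma}\label{assouad}
Let $\omega$ have independent uniform binary coordinates. Suppose that for each $j$, the laws of the data given the two values of $\omega_j$ are within $1/4$ in total variation. Then for any estimator $\hat\omega$ and nonnegative weights $w_j$ summing to one, $\sum_jw_jI\{\hat\omega_j\ne\omega_j\}\ge1/8$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
The sum lies in $[0,1]$ and has mean at least $(1-1/4)/2=3/8$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Apply Lemma \ref{CL} to the first $n_1$ observations, and note that $\theta_{ij}\le C\sigma_{ii}\sigma_{jj}$. If $|y-y_0|\le t$, soft thresholding $y$ at $t$ gives a value within $\min(|y_0|,2t)$ of $y_0$. So with probability $1-O(\varepsilon_n)$,
\begin{equation}\label{pilot}
|T-\Sigma|\le CB\ \text{ entrywise},\qquad\sigma_{ii}/2\le\hat\sigma_{ii}\le2\sigma_{ii}\ \text{ for all }i.
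\end{equation}
Condition on first-half data satisfying (\ref{pilot}). If $\hat W=0$, Step 3 has no effect, so in analyzing it we assume $\hat W\neq0$. Write $\kappa=\kappa(\hat W)$ and $\hat\kappa=\hat\kappa(\hat W)\in[\kappa/2,2\kappa]$.

The variable $Z_k^TAZ_k$ has mean $\langle A,\Sigma\rangle$, and
\[
\sum_{ij}|A_{ij}|(\sigma_{ii}\sigma_{jj})^{1/2}\le\frac12\sum_{ij}\hat W_{ij}(u_i^2\sigma_{jj}+u_j^2\sigma_{ii})\le\kappa .
\]
By the triangle inequality, its sub-exponential norm is at most $C\kappa$ under (C1). Under (C2), its $L_r$ norm is at most $C\kappa$, where $r=2\gamma+2+\epsilon/2$. Clipping therefore changes the mean by at most $C\kappa e^{-cb}$ and $C\kappa b^{1-r}$, respectively. For the stated $b$ and large $n$, each is at most $b\hat\kappa/n$.

For $m$ i.i.d.\ variables with variance $v$, sample variance $\hat v$ and values in an interval of length $\ell$, Theorems 4 and 10 of Maurer and Pontil (2009) give the following. With probability at least $1-5e^{-y}$, the sample mean is within $\sqrt{2\hat vy/m}+7\ell y/(3(m-1))$ of the mean, and $\sqrt{\hat v}\le\sqrt v+\ell\sqrt{2y/(m-1)}$. Take $y=\delta\log p$, and recall that clipping does not increase variance. For $\alpha\ge\alpha_0(\delta)$, with probability at least $1-5p^{-\delta}$,
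\begin{equation}\label{valid}
|\bar t-\langle A,\Sigma\rangle|\le\rho,\qquad\hat\theta^{1/2}\le\Var(Z_1^TAZ_1)^{1/2}+Cb\hat\kappa\lambda .
\end{equation}

(i). If the correction is accepted, (\ref{valid}) gives $\|\Delta\|/2\le|\langle A,\Sigma-T\rangle|\le\beta(0)$. Whether or not it is accepted, then, $\|\hat\Sigma-\Sigma\|\le3\beta(0)\le C\|B\|$. On $\mathcal U_q^\star(s_0)$, the row sums of $B$ are at most $s_0\lambda^{1-q}$, because $\min(|r|,\lambda)\le|r|^q\lambda^{1-q}$.

(ii). Intersect with the event of Lemma \ref{uniform}. By (\ref{pilot}), $\Omega_M$ is at most a constant times the minimum in (\ref{oracle}). Lemma \ref{select} thus proves the assertion for $\tilde\Sigma$, for any $b\ge1$.

It remains to bound $\|\Delta\|$ when the correction is rejected. In that case, by (\ref{noise}) and (\ref{valid}),
\[
\|\Delta\|=|\langle A,S-T\rangle|\le|\langle A,S-\Sigma\rangle|+|\langle A,\Sigma\rangle-\bar t|+|\bar t-\langle A,T\rangle|\le\tfrac12\psi_M(\hat W)+2\rho+\tfrac12\|\Delta\| .
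\]
Under (L), $Z_1$ is $\Gamma$ times a vector of independent standardized variables with bounded fourth moments. The variance formula for quadratic forms gives
\[
\Var(Z_1^TAZ_1)\le C\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\le CM\sum_ju_j^2\,\Var\Big(\sum_i\hat W_{ij}u_iZ_{1i}\Big)\le CM\kappa .
\]
By (\ref{valid}), $\rho\le C\psi_M(\hat W)$. Hence $\|\Delta\|\le C\psi_M(\hat W)\le C\Omega_M$ by Lemma \ref{select}, and (\ref{oracle}) follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{minimax}]
Let $\tau=\min\{\lambda,(Md\lambda^2/s)^{1/(2-q)}\}$, so that $\phi_n=s\tau^{1-q}$.

(i). For every $i$,
\[
\sum_j\sigma_{jj}\min(|r_{ij}|,\tau)=\int_0^\tau\sum_j\sigma_{jj}I\{|r_{ij}|>y\}\,dy\le\frac{\phi_n}{1-q}.
\]
Take $W=0$ if $\tau=\lambda$, and $W=W_\tau$ otherwise. In both cases $(W^c\circ B)_{ij}\le(\sigma_{ii}\sigma_{jj})^{1/2}\min(|r_{ij}|,\tau)$. The Schur test with $w_i=\sigma_{ii}^{1/2}$ gives $\|W^c\circ B\|\le\phi_n/(1-q)$. In the first case $x(W)=0$, and in the second $x(W)\le s\tau^{-q}d\lambda^2=\phi_n^2/M$. Now apply (\ref{oracle}).

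(ii). We modify the construction of Cai and Zhou (2012) so that each row selects whole groups of columns. By scaling, assume $M=3$. Put
\[
D=s\tau^{-q}/3\ge1,\qquad k=\min(\lfloor d/12\rfloor,\lfloor D\rfloor),\qquad g=\lfloor D/k\rfloor .
\]
Then $D\tau=\phi_n/3\le1$ and $D/2\le kg\le D$. Moreover,
\begin{equation}\label{par}
g\tau^2\le24\lambda^2,\qquad k^2g\le\lambda^{-2}\le n .
\end{equation}
For the first inequality, either $g=1$, or $k\ge d/24$ and we use $D\tau^2\le d\lambda^2$. For the second, if $\tau=\lambda$ then $k^2g\le D^2\le\lambda^{-2}$. Otherwise $D\tau^2=d\lambda^2$, and $k^2g\le dD=(D\tau/\lambda)^2$.

Let $G=\lfloor p/(2g)\rfloor\ge p/(4g)$ and $m=Gg$. For large $n$, $G\ge2k$. Divide $\{m+1,\dots,2m\}$ into $G$ consecutive groups of size $g$. Draw $(U_1,\dots,U_m)$ uniformly among the sequences in which each $U_i$ is a union of $k$ groups and no group is used more than $2kg$ times. A cyclic assignment shows that such sequences exist. Independently, draw $\omega$ uniformly from $\{0,1\}^m$. Let $\Sigma$ have unit diagonal and
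\[
\sigma_{ij}=\sigma_{ji}=a\omega_i\quad(i\le m,\ j\in U_i),\qquad a=c_2\tau,
\]
with all other entries zero. Here $c_2\le1/4$ is a positive constant with $96c_2^2\le(1-1/\xi)/2$.

The absolute row sums of $\Sigma-I$ are at most $2kga\le1/2$. The support of $\Sigma$ has degree at most $3kg\le sa^{-q}$. Splitting its rows and columns at $m$ gives two identity blocks and two blocks of sign rank at most $2k+1$. Its sign rank is thus at most $6+2(2k+1)\le d$. Using the support as the pattern at levels below $a$, and the identity at the other levels, shows that $\Sigma\in\mathcal G_q(s,d,3)$.

Fix $i\le m$ and condition on $(U_l,\omega_l)_{l\ne i}$. Fewer than $G/2$ groups are already used $2kg$ times, and $U_i$ is a uniform choice of $k$ of the remaining groups. The covariance matrix $\Sigma_{-}$ of the coordinates other than $i$ is now fixed. By the Neumann series, the absolute row and column sums of $\Sigma_-^{-1}$ are at most 2. Let $P_0,P_1$ be the conditional laws of the sample for $\omega_i=0,1$.

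For symmetric $E,E'$ of norm less than one, the likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ with respect to $N(0,I)$ have inner product $\det(I-EE')^{-1/2}$. Applying this after whitening under $P_0$ gives
\[
1+\chi^2(P_1,P_0)=\E\big(1-a^2\mathbf 1_U^T\Sigma_-^{-1}\mathbf 1_{U'}\big)^{-n}\le\E\exp\big(2na^2\mathbf 1_U^T|\Sigma_-^{-1}|\mathbf 1_{U'}\big),
\]
where $U,U'$ are independent copies of $U_i$. The inequality uses $2kga^2\le1/2$.

Given $U$, let $h_l$ be the sum of the entries of $|\Sigma_-^{-1}|\mathbf 1_U$ over group $l$. Then $0\le h_l\le2g$ and $\sum_lh_l\le2kg$. By convexity, $e^{2na^2h_l}\le1+e^{4na^2g}h_l/(2g)$. Sampling the groups of $U'$ with replacement can only increase the exponential moment (Hoeffding, 1963, Theorem 4). By (\ref{par}),
\[
1+\chi^2(P_1,P_0)\le\Big(1+\frac{2k}Ge^{4na^2g}\Big)^k\le\exp\big(8np^{96c_2^2-1}\big)\to1 .
\]
Averaging over the conditioning shows that Lemma \ref{assouad} applies for large $n$.

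Given an estimator $\check\Sigma$, let $y_i=\sum_{j=m+1}^{2m}\check\sigma_{ij}$, and let $\hat\omega_i=I\{y_i>kga/2\}$. Then
\[
\|\check\Sigma-\Sigma\|^2\ge\frac1m\sum_{i\le m}(y_i-kga\,\omega_i)^2\ge\frac{(kga)^2}{4m}\sum_{i\le m}I\{\hat\omega_i\ne\omega_i\}.
\]
Since $kga\ge c_2\phi_n/6$, the result follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{envelope}]
If $\Psi_H(\lambda)>1$, estimate $\Sigma$ by the identity, which has error at most one. Otherwise let $\cW$ consist of $0$ and all relabelings of a pattern attaining $\Psi_H(\lambda)$, and assign $d(W)=1$ to each. There are at most $p^{|I|}+1$ restrictions to $I\times I$, so (\ref{count}) holds. Run Step 2 with $b=1$ and with the identity in place of $T$. Lemmas \ref{CL}, \ref{uniform} and \ref{select} bound the error by $C\Psi_H(\lambda)$.

For the lower bound, put $t=n^{-1/2}$ and $\Psi=\Psi_H(t)$. We may assume $\Psi>0$. For $U\in[0,1]^{p\times p}$ and probability vectors $y,z$, define
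\[
f(U;y,z)=\sum_{ij}(1-U_{ij})H_{ij}\sqrt{y_iz_j}+t\sum_j\Big(z_j\sum_iU_{ij}^2y_i\Big)^{1/2}.
\]
For fixed $U$, the maxima of the two terms over $(y,z)$ are $\|H-U\circ H\|$ and $t\max_i(\sum_jU_{ij}^2)^{1/2}$. The pattern $W_{ij}=I\{U_{ij}>1/2,\,U_{ji}>1/2\}$ satisfies
\[
1-W_{ij}\le2(1-U_{ij})+2(1-U_{ji}),\qquad W_{ij}\le4U_{ij}^2 .
\]
Hence $\Psi\le6\max_{y,z}f(U;y,z)$ for every $U$. The function $f$ is continuous, convex in $U$ and concave in $(y,z)$. By the minimax theorem, there are $y,z$ with $\min_Uf(U;y,z)\ge\Psi/6$.

Put $u_i=\sqrt{y_i}$ and $v_j=\sqrt{z_j}$. Write the Euclidean norm in $f$ as a maximum of linear functions, and apply the minimax theorem to each column of $U$. This gives
\[
\min_Uf(U;y,z)=\sum_jv_j\max_{e\ge0,\ |e|_2\le t}\ \sum_iu_i\min(H_{ij},e_i).
\]
So there is a matrix $F$, with $0\le F\le H$ entrywise and all column norms at most $t$, such that $u^TFv\ge\Psi/6$. Its diagonal is zero. Averaging over uniformly random subsets $J$ therefore yields a $J$ with $\|F_{J\times J^c}\|\ge\Psi/24$. For a small absolute constant $c_3\le1/2$, set
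\[
Q=c_3\min\{1,\|F_{J\times J^c}\|^{-1}\}F_{J\times J^c}.
\]
Then $c_3\min(1,\Psi/24)\le\|Q\|\le1/2$.

For $\omega\in\{-1,1\}^{J^c}$, let $\Sigma_\omega$ have identity diagonal blocks on $J$ and $J^c$, and off-diagonal block $Q\,\mathrm{diag}(\omega)$. These matrices belong to $\mathcal E(H)$ and have eigenvalues in $[1/2,3/2]$. If $\omega,\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the samples is at most $Cn\|\Sigma_\omega-\Sigma_{\omega'}\|_F^2\le Cc_3^2$. By Pinsker's inequality, Lemma \ref{assouad} applies for small $c_3$.

Let $w$ be a leading left singular vector of $Q$, extended by zero, and let $a_j=(w^TQ)_j$. Then $\sum_ja_j^2=\|Q\|^2$ and $(w^T\Sigma_\omega)_j=a_j\omega_j$ for $j\in J^c$. With $\hat\omega_j$ the sign of $a_j(w^T\check\Sigma)_j$,
\[
\|\check\Sigma-\Sigma_\omega\|^2\ge\sum_{j\in J^c}a_j^2I\{\hat\omega_j\ne\omega_j\}.
\]
Lemma \ref{assouad} with weights $a_j^2/\|Q\|^2$ completes the proof.
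\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{subopt}]
By scaling, assume $M=3$. Let $k=\lfloor\min(s\lambda^{-q}/3,\lambda^{-1})\rfloor\ge1$. Let $\Sigma$ have unit diagonal, off-diagonal entries $\lambda/8$ among the first $2k$ coordinates, and zeros elsewhere. Then $\Sigma\in\mathcal G_q(s,3,3)$, and $2k\le\sqrt n\le p^{1/8}$ for large $n$. Each statement below holds with probability tending to one.

By Lemma \ref{CL}, $|\hat\theta_{ij}-1|\le0.1$ for all $i\ne j$. Apply the same lemma, with constant 2, to the first $\lceil p^{1/8}\rceil$ coordinates. For distinct $i,j\le2k$, it gives $|\hat\sigma_{ij}|\le\lambda/8+0.75\lambda\hat\theta_{ij}^{1/2}\le\lambda\hat\theta_{ij}^{1/2}$. Every $\delta\ge1$ therefore sets these entries to zero. A $k\times k$ off-diagonal block then shows that the error is at least $k\lambda/8\ge\min(3,s\lambda^{1-q})/48$.

Given the observations of the last coordinate, the $\hat\sigma_{pj}$ with $2k<j<p$ are independent $N(0,\hat\sigma_{pp}/(n-1))$, and $\hat\sigma_{pp}\to1$ in probability. Each exceeds $1.2\lambda$ with probability $p^{-0.72+o(1)}$, so at least $p^{1/4}$ of them do. For every $\delta\le1$, these entries remain at least $0.1\lambda$ after thresholding, while their true values are zero. The error is then at least $0.1p^{1/8}\lambda\ge0.1=M/30$.
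\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Al-Ghattas, O. and Sanz-Alonso, D. (2024). Covariance operator estimation via adaptive thresholding. arXiv:2405.18562.
\item Alon, N., Frankl, P. and R\"odl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. \emph{Proc. FOCS}.
\item Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika} 105.
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Proc. COLT}.
\item Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36.
\item Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26.
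\item Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{Proc. COLT}.
\item Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.} 106. arXiv:1102.2237.
\item Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probab. Theory Related Fields} 161.
\item Cai, T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. \emph{Ann. Statist.} 40.
\item Cai, T., Zhang, C.-H. and Zhou, H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38.
\item Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40.
\item Chen, R., Gittens, A. and Tropp, J. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1.
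\item El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. \emph{Ann. Statist.} 36.
\item Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
\item Friedman, J., Kahn, J. and Szemer\'edi, E. (1989). On the second eigenvalue of random regular graphs. \emph{Proc. STOC}.
\item Goes, J., Lerman, G. and Nadler, B. (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. \emph{Ann. Statist.} 48.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
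\item Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. \emph{Probab. Theory Related Fields} 153.
\item Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proc. COLT}.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\item Wagaman, A. and Levina, E. (2009). Discovering sparse covariance structures with the Isomap. \emph{J. Comput. Graph. Statist.} 18.
\item Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\item Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
\end{list}

\end{document}
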